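\documentclass[11pt]{amsart}
\usepackage{amsmath,amsthm,amssymb,bm}
\usepackage[margin=2.3cm]{geometry}
\usepackage[hidelinks]{hyperref}

\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Ent}{Ent}
\newcommand{\E}{\mathbb{E}_{\mu}}
\newcommand{\sP}{\mathsf{P}}
\newcommand{\sR}{\mathsf{R}}
\newcommand{\sL}{\mathsf{L}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\DL}{\mathcal{D}(\mathsf{L})}
\newcommand{\f}{\bm{f}}
\newcommand{\g}{\bm{g}}
\newcommand{\h}{\bm{h}}
\newcommand{\I}{\bm{I}}
\newcommand{\sg}{\bm{\sigma}}

\theoremstyle{plain}
\newtheorem{theo}{Theorem}
\newtheorem{prop}[theo]{Proposition}
\newtheorem{coro}[theo]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[theo]{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\begin{document}

\title[Exponential Decay of Matrix $\Phi$-Entropies without de Bruijn's Identity]{Exponential Decay of Matrix $\Phi$-Entropies\\ without de Bruijn's Identity}
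\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Cheng, Hsieh and Tomamichel showed that a Markov semigroup on matrix-valued functions satisfies a $\Phi$-Sobolev inequality exactly when its matrix $\Phi$-entropy decays exponentially. We give a proof in which the entropy is never differentiated. The tangent-line inequality for $\Phi$ turns the $\Phi$-Sobolev inequality into a contraction estimate for the semigroup stopped at an exponential time, and the law of large numbers turns this estimate into exponential decay. The converse is the tangent-line inequality once more. Fr\'echet calculus, de Bruijn's identity and Gr\"onwall's lemma are not used.

For matrices of finite size, we obtain the equivalence for every continuous convex $\Phi$ on $[0,\infty)$ that is differentiable on $(0,\infty)$, with the entropy production defined by regularization if $\Phi'(0)=-\infty$. In infinite dimensions, we obtain it for differentiable $\Phi$ under a trace-class condition, which is the form we give to the standing differentiability assumption of the original work. The implication from the inequality to the decay holds without this condition, provided that the mean and its image under $\Phi$ are trace class.
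\end{abstract}

\maketitle

\section{Introduction} \label{sec:intro}

How quickly does a Markovian system forget its initial condition? Functional inequalities answer this question in terms of the generator alone. For a Markov semigroup on real-valued functions, the spectral gap inequality characterizes exponential decay of the variance, and the modified logarithmic Sobolev inequality does the same for the entropy. Chafa\"i \cite[Corollary 2]{Cha04} stated both facts as one, for the $\Phi$-entropy of a convex function $\Phi$.

Chen and Tropp \cite{CT14} extended $\Phi$-entropies to random matrices. Cheng, Hsieh and Tomamichel then studied this functional $H_\Phi$ along a Markov semigroup $\{\sP_t\}_{t\ge0}$ on matrix-valued functions, with generator $\sL$ and invariant measure $\mu$. Their main theorem \cite[Theorem 12]{CHT17} says that the \emph{$\Phi$-Sobolev inequality}
\begin{align} \label{eq:intro1}
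H_\Phi(\f)\le -C\,\Tr\E\big[\Phi'(\f)\,\sL\f\big]\quad\text{for all }\f
\end{align}
is equivalent to the \emph{exponential decay}
\begin{align} \label{eq:intro2}
H_\Phi(\sP_t\f)\le \mathrm{e}^{-t/C}H_\Phi(\f)\quad\text{for all $\f$ and all }t\ge0.
\end{align}

Their proof integrates a differential inequality obtained from \emph{de Bruijn's identity}, the formula for the time derivative of $H_\Phi(\sP_t\f)$. The integration is immediate, and the work lies in the identity. It rests on the differentiability of matrix functions, the chain rule for Fr\'echet derivatives, a formula for the derivative of a trace function, and an exchange of the derivative with the trace and the expectation \cite[Propositions 3, 5 and 9]{CHT17}.

We avoid the identity by running the semigroup for an exponentially distributed time of mean $s$. The averaged output $\g$ satisfies $\f-\g=-s\sL\g$ exactly. A convex functional lies above its tangent at $\g$, so Eq.~\eqref{eq:intro1} gives
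\[
H_\Phi(\f)\ \ge\ H_\Phi(\g)-s\,\Tr\E\big[\Phi'(\g)\,\sL\g\big]\ \ge\ \Big(1+\frac sC\Big)H_\Phi(\g).
\]
After $n$ such steps with $s=t/n$, the total time is close to $t$ and the total factor is close to $\mathrm{e}^{t/C}$.

\medskip
Our results can be summarized as follows.
\begin{enumerate}
\item We prove the equivalence of Eqs.~\eqref{eq:intro1} and \eqref{eq:intro2} for differentiable convex $\Phi$ (Theorem~\ref{theo:main}). The only matrix inequality involved is Klein's, which we derive from the spectral theorem. In infinite dimensions, the differentiability assumed in \cite{CHT17} enters as the trace-class condition \eqref{eq:D} below. For matrices of finite size this condition is automatic, and a regularization also covers $\Phi(u)=u\log u$ at singular matrices (Corollary~\ref{coro:ent}).

\item The argument applies where differentiating the entropy is difficult. In any dimension, Eq.~\eqref{eq:intro1} implies Eq.~\eqref{eq:intro2} without condition \eqref{eq:D}, as long as $\E[\f]$ and $\Phi(\E[\f])$ are trace class (Theorem~\ref{theo:infinite}). We also recover, in one paragraph, Wirth's equivalence on von Neumann algebras for states comparable to their equilibrium (Section~\ref{ssec:vN}).
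\end{enumerate}

\subsection{Related Work} \label{ssec:related}

All the proofs of such equivalences that we know differentiate along the semigroup. This is so for real-valued functions \cite{Cha04}, for quantum Markov semigroups on matrix algebras \cite{KT13}, and for the matrix Poincar\'e inequality \cite{ABY20,HT21}. Gao, Junge, LaRacuente and Li \cite[Remark 4.12]{GJLL22} point out that de Bruijn's identity is delicate in infinite dimensions, and they take the decay as their definition. Wirth \cite{Wir25} proved the identity, and from it the equivalence, for the relative entropy on von Neumann algebras. He uses an integral representation of the logarithm and Haagerup's reduction method. Salez \cite{Sal26} recently removed differentiation from a different implication, that from hypercontractivity to entropy contraction.

The ingredients of our proof are classical. Our exponential step is the resolvent, or implicit Euler step. The closest precedent is the work of Arnold and Unterreiter \cite{AU03}, who deduce entropy decay for the implicit Euler discretization of Fokker--Planck equations from logarithmic Sobolev inequalities. The one-step convexity estimate is standard in that literature; see also \cite{JS17}. Passing from a generator to its semigroup through the resolvent is the method of Lumer and Phillips \cite{LP61} for norms and of Pazy \cite{Paz81} for Lyapunov functionals. The limit of many steps is Hille's exponential formula, for which we use the probabilistic proof found in Chung \cite{Chu62}. For Klein's inequality, see \cite{Car10}. Our contribution is to observe that these ideas prove the theorem of \cite{CHT17} with no matrix calculus.

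\medskip
Section~\ref{sec:prelim} fixes the notation and proves Klein's inequality. Section~\ref{sec:semigroup} treats exponential times, and Section~\ref{sec:main} completes the proof. Section~\ref{sec:infinite} contains the two extensions, on which the main proof does not depend. We close with a discussion in Section~\ref{sec:diss}.

\section{Preliminaries and Notation} \label{sec:prelim}

\subsection{Notation and Definitions}

Let $\mathbb{M}^{\mathrm{sa}}$ be the space of bounded self-adjoint operators on a separable Hilbert space of dimension $d\le\infty$, with identity $\I$, semi-definite order $\succeq$ and trace norm $\|\cdot\|_1$. Let $\mu$ be a Borel probability measure on a Polish space $\Omega$. We write $\cB$ for the Banach space of bounded continuous functions $\f:\Omega\to\mathbb{M}^{\mathrm{sa}}$ with the norm $\|\f\|\triangleq\sup_x\|\f(x)\|_\infty$, and we set
\[
\E[\f]\triangleq\int_\Omega\f\,\mathrm{d}\mu,\qquad \langle\g,\h\rangle\triangleq\Tr\E[\g\h].
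\]

Unless stated otherwise, $\Phi:[0,\infty)\to\mathbb{R}$ is convex and differentiable. Adding an affine function to $\Phi$ changes none of the inequalities under study,\footnote{The operator $\E[\Phi(\f)]-\Phi(\E[\f])$ is unchanged. The operator $\E[\Phi'(\f)\sL\f]$ changes by a multiple of $\E[\sL\f]$, which vanishes when $\mu$ is invariant for $\f$.} so we normalize $\Phi(0)=\Phi'(0)=0$. Then $\Phi'\ge0$ and $0\le\Phi(u)\le u\Phi'(u)$. In particular, both operators in the next definition are trace class.

\begin{defn}[Matrix $\Phi$-Entropy \cite{CT14}]
For $\f\in\cB$ with $\f\succeq\bm0$ and $\Tr\E[\f]<\infty$, let
\[
H_\Phi(\f)\triangleq\Tr\big[\E[\Phi(\f)]-\Phi(\E[\f])\big].
\]
\end{defn}

\subsection{Matrix Algebra}

A convex function lies above its tangent lines. By the spectral theorem, this gives
\begin{align} \label{eq:tangent}
\Phi(\bm A)\succeq\Phi(\lambda)\I+\Phi'(\lambda)(\bm A-\lambda\I)\qquad\text{for all }\bm A\succeq\bm0,\ \lambda\ge0.
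\end{align}

\begin{prop}[Klein's Inequality] \label{prop:klein}
If $\f,\g\in\cB$ are positive semi-definite and have the same trace-class mean, then
\begin{align} \label{eq:klein}
H_\Phi(\f)\ge H_\Phi(\g)+\langle\Phi'(\g),\f-\g\rangle.
\end{align}
\end{prop}

\begin{proof}
For almost every $x$, the operator $\g(x)$ is trace class, so it has an orthonormal eigenbasis $\{e_j\}$ with eigenvalues $\lambda_j$. Take $\bm A=\f(x)$ and $\lambda=\lambda_j$ in Eq.~\eqref{eq:tangent}, and evaluate at $e_j$. At the point $x$, we get
\begin{align} \label{eq:diag}
\langle e_j|\Phi(\f)-\Phi(\g)|e_j\rangle\ge\Phi'(\lambda_j)\,\langle e_j|\f-\g|e_j\rangle.
\end{align}
Sum over $j$ and integrate. Both sides converge absolutely, being dominated by a constant multiple of $\langle e_j|\f+\g|e_j\rangle$. Since the means agree, the result is Eq.~\eqref{eq:klein}.
\end{proof}

\section{Markov Semigroups at Exponential Times} \label{sec:semigroup}

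\begin{defn}[Markov Semigroup {\cite[Definition 6]{CHT17}}]
A \emph{Markov semigroup} is a strongly continuous semigroup $\{\sP_t\}_{t\ge0}$ of linear maps on $\cB$ that preserve positivity and fix $\I$. Its \emph{generator} is $\sL\f\triangleq\lim_{t\downarrow0}(\sP_t\f-\f)/t$, defined on the set $\DL$ where this limit exists in $\cB$.
\end{defn}

Each $\sP_t$ is a contraction, because $-\|\f\|\I\preceq\f\preceq\|\f\|\I$. It commutes with the difference quotients, and so preserves $\DL$. Following \cite{CHT17}, we consider the functions for which $\mu$ is invariant:
\[
\cA\triangleq\big\{\f\in\cB:\ \f\succeq\bm0,\ \ \Tr\E[\f]<\infty,\ \ \E[\sP_t\f]=\E[\f]\text{ for all }t\ge0\big\}.
\]
Averaging the semigroup over an exponential time of mean $s>0$ gives
\[
\sR_s\f\triangleq\frac1s\int_0^\infty\mathrm{e}^{-r/s}\,\sP_r\f\,\mathrm{d}r.
\]
The maps $\sP_t$ send $\cA$ into itself and preserve the mean there. Hence so do their averages $\sR_s$.

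\begin{prop}[Exponential Times] \label{prop:R}
Let $\f\in\cB$ and $s,t>0$.
\begin{itemize}
\item[(a)] The function $\g=\sR_s\f$ lies in $\DL$, and $\f-\g=-s\sL\g$.
\item[(b)] $(\sR_{t/n})^n\f\to\sP_t\f$ in $\cB$ as $n\to\infty$.
\end{itemize}
\end{prop}

\begin{proof}
(a) We have $\sP_t\g=s^{-1}\mathrm{e}^{t/s}\int_t^\infty\mathrm{e}^{-r/s}\sP_r\f\,\mathrm{d}r$, whose right derivative at $t=0$ is $(\g-\f)/s$.

(b) By the semigroup property, $(\sR_{t/n})^n\f$ is the expectation of $\sP_{T_n}\f$, where $T_n$ is the average of $n$ independent exponential variables of mean $t$. The law of large numbers gives $T_n\to t$, and $r\mapsto\sP_r\f$ is bounded and continuous.
\end{proof}

\section{Main Results: Exponential Decay from the Tangent Inequality} \label{sec:main}

Fr\'echet differentiability is a standing assumption in \cite[footnote 4]{CHT17}, where the entropy is differentiated through the linear functional $\h\mapsto\langle\Phi'(\g),\h\rangle$ on $\cB$. We keep only the requirement that this functional be bounded, as a Fr\'echet derivative must be. Since $\Phi'(\g)\succeq\bm0$, its norm is $\Tr\E[\Phi'(\g)]$, so the requirement reads
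\begin{equation} \label{eq:D}
\Tr\E[\Phi'(\g)]<\infty\qquad\text{for all }\g\in\cA\cap\DL. \tag{D}
\end{equation}
This always holds when $d<\infty$.

\begin{theo}[Exponential Decay of Matrix $\Phi$-Entropies {\cite[Theorem 12]{CHT17}}] \label{theo:main}
Let $\{\sP_t\}_{t\ge0}$ be a Markov semigroup, let $\Phi$ be convex and differentiable on $[0,\infty)$, and let $C\in(0,\infty]$, with $1/\infty=0$. If $d=\infty$, assume \eqref{eq:D}. Then the inequality
\begin{align} \label{eq:sob}
\frac1C\,H_\Phi(\f)\le-\langle\Phi'(\f),\sL\f\rangle
\end{align}
holds for all $\f\in\cA\cap\DL$ if and only if
\begin{align} \label{eq:decay}
H_\Phi(\sP_t\f)\le\mathrm{e}^{-t/C}H_\Phi(\f),\qquad t\ge0,
\end{align}
holds for all $\f\in\cA\cap\DL$.
\end{theo}

\begin{proof}
Assume Eq.~\eqref{eq:sob}. Let $\f\in\cA$ and $\g=\sR_s\f$. Klein's inequality and Proposition~\ref{prop:R}(a) give
\begin{align} \label{eq:step}
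H_\Phi(\f)\ge H_\Phi(\g)-s\langle\Phi'(\g),\sL\g\rangle\ge\Big(1+\frac sC\Big)H_\Phi(\g).
\end{align}
Now let $\f\in\cA\cap\DL$ and $t>0$, and put $\f_n=(\sR_{t/n})^n\f$. By Klein's inequality and $n$ applications of Eq.~\eqref{eq:step},
\[
H_\Phi(\sP_t\f)+\langle\Phi'(\sP_t\f),\f_n-\sP_t\f\rangle\le H_\Phi(\f_n)\le\Big(1+\frac t{nC}\Big)^{-n}H_\Phi(\f).
\]
The pairing tends to zero by Proposition~\ref{prop:R}(b) and \eqref{eq:D}, which proves Eq.~\eqref{eq:decay}.

Conversely, Klein's inequality and Eq.~\eqref{eq:decay} give
\[
\langle\Phi'(\f),\sP_t\f-\f\rangle\le H_\Phi(\sP_t\f)-H_\Phi(\f)\le\big(\mathrm{e}^{-t/C}-1\big)H_\Phi(\f).
\]
Divide by $t$ and let $t\downarrow0$ in the two outer terms, using \eqref{eq:D}. This yields Eq.~\eqref{eq:sob}.
\end{proof}

\begin{remark}
Theorem~\ref{theo:infinite} below removes \eqref{eq:D} from the first implication. The converse uses it only to pass to the limit $(\sP_t\f-\f)/t\to\sL\f$ inside the fixed functional $\langle\Phi'(\f),\cdot\rangle$. Any norm in which this limit exists and the functional is bounded serves equally well. A proof by the Fr\'echet chain rule needs such a norm too.
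\end{remark}

\begin{remark}
For $C=\infty$, the theorem says that the entropy production is non-negative exactly when the entropy is non-increasing. Both statements hold if $\mu$ is also invariant for every $\Phi(\f)$, as is used at the start of \cite[Section 4]{CHT17}. Indeed, apply $\sP_t$ to Eq.~\eqref{eq:tangent} with $\bm A=\f$, and evaluate at each eigenvector of $\sP_t\f(x)$, with $\lambda$ its eigenvalue. Summing and integrating gives $\Tr\E[\Phi(\sP_t\f)]\le\Tr\E[\sP_t\Phi(\f)]=\Tr\E[\Phi(\f)]$.
\end{remark}

We next recover the two special cases in \cite[Corollaries 13 and 14]{CHT17}. Write $\Var$ for $H_\Phi$ when $\Phi(u)=u^2$, and let $\mathcal{E}(\f)\triangleq-\langle\f,\sL\f\rangle$.

\begin{coro}[Variance and Spectral Gap Inequalities]
Let $d\le\infty$ and $0<C<\infty$. Then $\Var(\f)\le C\mathcal{E}(\f)$ on $\cA\cap\DL$ if and only if $\Var(\sP_t\f)\le\mathrm{e}^{-2t/C}\Var(\f)$ on $\cA\cap\DL$ for all $t\ge0$. When $d<\infty$, the requirement $\f\succeq\bm0$ may be dropped.
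\end{coro}

\begin{proof}
Condition \eqref{eq:D} holds because $\Phi'(\g)=2\g$. Apply Theorem~\ref{theo:main} with the constant $C/2$. For the last claim, add a multiple of $\I$ to $\f$, which changes neither inequality.
\end{proof}

The entropy functional $\Ent$ corresponds to $\Phi(u)=u\log u$. Here $\Phi'(0)=-\infty$, so the right-hand side of Eq.~\eqref{eq:sob} needs a definition at singular matrices. For $d<\infty$ we read it as
\begin{align} \label{eq:reg}
\liminf_{\epsilon\downarrow0}\big(-\langle\Phi'(\f+\epsilon\I),\sL\f\rangle\big).
\end{align}
By dominated convergence in an eigenbasis of $\f(x)$, this is the literal value whenever $\Phi'(\f)\sL\f$ is defined almost everywhere and integrable.

\begin{coro}[Singular Matrices and Modified Log-Sobolev Inequalities] \label{coro:ent}
Let $d<\infty$. With the convention \eqref{eq:reg}, Theorem~\ref{theo:main} holds for every continuous convex $\Phi$ on $[0,\infty)$ that is differentiable on $(0,\infty)$. In particular, it holds for $\Ent$.
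\end{coro}

\begin{proof}
Theorem~\ref{theo:main} applies to $\Phi_\epsilon(u)\triangleq\Phi(u+\epsilon)$ for each $\epsilon>0$. Since $\sP_t\I=\I$, substituting $\f+\epsilon\I$ for $\f$ shows that each of Eqs.~\eqref{eq:sob} and \eqref{eq:decay} for $\Phi$ implies the same statement for all $\Phi_\epsilon$. Each is recovered as $\epsilon\downarrow0$, because $\Phi_\epsilon\to\Phi$ uniformly on bounded intervals.
\end{proof}

\section{Time Evolutions in Infinite Dimensions} \label{sec:infinite}

No limit is taken in Eq.~\eqref{eq:step}. Therefore the decay requires only lower semicontinuity of the entropy, which often holds when differentiability is in doubt. We give two examples.

\subsection{Quantum Ensembles}

In this subsection we allow $\Phi'(0)=-\infty$ and keep only the normalization $\Phi(0)=0$. We evaluate the trace in the pairing pointwise, in an eigenbasis of $\g(x)$:
\begin{align} \label{eq:pair}
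\langle\Phi'(\g),\h\rangle=\E\Big[\sum_j\Phi'(\lambda_j)\langle e_j|\h|e_j\rangle\Big],\qquad 0\cdot\infty=0.
\end{align}
We say that the pairing is defined when this expression exists in $[-\infty,\infty]$ and does not depend on the eigenbasis. It equals $\Tr\E[\Phi'(\g)\h]$ whenever $\E\|\Phi'(\g)\h\|_1<\infty$.

\begin{theo}[Exponential Decay without Condition (D)] \label{theo:infinite}
Let $d\le\infty$. Let $\Phi$ be continuous and convex on $[0,\infty)$ and differentiable on $(0,\infty)$, with $\Phi(0)=0$. Let $\sg\succeq\bm0$ be such that $\sg$ and $\Phi(\sg)$ are trace class, and put $\cA_{\sg}\triangleq\{\f\in\cA:\E[\f]=\sg\}$. If Eq.~\eqref{eq:sob} holds for every $\f\in\cA_{\sg}\cap\DL$ for which its right-hand side is defined, then Eq.~\eqref{eq:decay} holds for every $\f\in\cA_{\sg}$.
\end{theo}

\begin{proof}
Let $\{v_k\}$ be an orthonormal eigenbasis of $\sg$, with eigenvalues $\sigma_k$. For $\f\in\cA_{\sg}$, the scalar Jensen inequality gives
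\[
a_k(\f)\triangleq\langle v_k|\E[\Phi(\f)]|v_k\rangle-\Phi(\sigma_k)\ge0.
\]
By convexity there is a $c$ with $\Phi(u)\le cu$ on $[0,\|\f\|]$. Then $c\f-\Phi(\f)\succeq\bm0$ and $\Tr\E[c\f-\Phi(\f)]\le\Tr[c\sg-\Phi(\sg)]$, so $\E\|\Phi(\f)\|_1<\infty$. Each $a_k$ is continuous, by polynomial approximation of $\Phi$. Hence $H_\Phi=\sum_ka_k$ is finite and lower semicontinuous on $\cA_{\sg}$.

Now let $\f,\g\in\cA_{\sg}$. Equation~\eqref{eq:diag} remains true when $\Phi'(\lambda_j)=-\infty$: either its right-hand side is $-\infty$, or $\f(x)e_j=0$ and both sides vanish. Its left-hand side is absolutely summable and integrable. Thus $\langle\Phi'(\g),\f-\g\rangle$ is defined in $[-\infty,\infty)$, and Klein's inequality holds. (Grouping the terms by eigenvalue shows that the sum in Eq.~\eqref{eq:pair} is measurable and independent of the eigenbasis.)

Consequently Eq.~\eqref{eq:step} holds on $\cA_{\sg}$, and Proposition~\ref{prop:R}(b) gives
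\[
H_\Phi(\sP_t\f)\le\liminf_{n\to\infty}H_\Phi\big((\sR_{t/n})^n\f\big)\le\mathrm{e}^{-t/C}H_\Phi(\f).\qedhere
\]
\end{proof}

When the values of $\f$ are density operators, $\Ent(\f)$ is the Holevo quantity of the ensemble $\{\mu,\f\}$. Theorem~\ref{theo:infinite} applies to it whenever the average state has finite von Neumann entropy, even if the states of the ensemble are pure.

\subsection{Relative Entropy on von Neumann Algebras} \label{ssec:vN}

We take the setting of \cite[Theorem 2.7]{Wir25}, namely a quantum Markov semigroup on a von Neumann algebra $M$ with a faithful normal invariant state. Here $\sP_t$ denotes its strongly continuous action on the predual $M_*$, with generator $\sL$. Let $E_*$ be the ergodic projection onto the invariant functionals, so that $E_*\sP_t=E_*$. For a faithful normal invariant state $\varphi$, let $\cA_\varphi$ be the set of normal states $\psi$ such that $E_*\psi=\varphi$ and $\alpha^{-1}\varphi\le\psi\le\alpha\varphi$ for some $\alpha\ge1$. This set is stable under $\sP_t$ and $\sR_s$.

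We use one standard property of the relative entropy $D$, which is also an input to Wirth's proof (see \cite[Section 2]{Wir25}). For $\psi\in\cA_\varphi$, the difference $k_\psi$ of the logarithms of the densities of $\psi$ and $\varphi$ belongs to $M$, and
\[
D(\omega\|\varphi)=D(\omega\|\psi)+\omega(k_\psi)\qquad\text{for all normal states }\omega.
\]
Since $D(\omega\|\psi)\ge0=D(\psi\|\psi)$, it follows that
\[
D(\omega\|\varphi)\ge D(\psi\|\varphi)+(\omega-\psi)(k_\psi).
\]
This is Eq.~\eqref{eq:klein} with a bounded functional on $M_*$. The proofs of Proposition~\ref{prop:R} and Theorem~\ref{theo:main} therefore apply word for word. They show that $C^{-1}D(\psi\|\varphi)\le-(\sL\psi)(k_\psi)$ on $\cA_\varphi\cap\DL$ if and only if $D(\sP_t\psi\|\varphi)\le\mathrm{e}^{-t/C}D(\psi\|\varphi)$ on the same set for all $t\ge0$.

This is the equivalence of items (i) and (ii) in \cite[Theorem 2.7]{Wir25}, obtained without Haagerup reduction. Item (iii) there extends the decay to all normal states by a separate approximation, which we do not reprove.

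\section{Discussions} \label{sec:diss}

The usual proof treats the entropy production as the time derivative of the entropy, and must first show that this derivative exists and has the expected value. We use it only as the slope of a supporting hyperplane, which the spectral theorem provides directly. Complete positivity, the carr\'e du champ operator and operator convexity play no part.

The argument does not establish de Bruijn's identity, which remains useful for other purposes. In infinite dimensions, we also make no claim that the decay implies Eq.~\eqref{eq:sob} at a function $\f$ for which the limit defining $\sL\f$ cannot be taken under the trace. The chain-rule argument of \cite{CHT17} does not reach such functions either.

\end{document}
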